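# The Price of Local Profile Selection in On-Demand Mobile-Edge Cloud Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In on-demand mobile-edge cloud computing, a user can often meet its deadline with many combinations of subchannels and computation. The framework of Chen et al. (2018) lets each user select one such profile locally, and then admits users on the basis of the selected profiles. In this paper we ask how much social welfare is lost by selecting before admitting. For $K$ base-stations sharing a cloud, the minimum-occupancy rule loses a factor $\Theta(K)$, even under optimal admission. The best deterministic rule that submits $b$ profiles loses $\Theta(K^{1/(2b)})$, and the best randomized rule that submits one profile loses $(\frac12+o(1))\ln K/\ln\ln K$. More generally, for any fixed number of resource tiers and any $b$, we determine the optimal randomized loss up to a constant factor, and up to $1+o(1)$ when it is large. These rules can be priced so that no user gains by misreporting its valuation or its resource needs. Replacing $b$ profiles by $b$ arbitrary bits gains at most a constant factor. In contrast, for two tiers and honest users, two rounds of one profile each achieve constant loss. All bounds are worst-case over users, capacities and virtual machine types, and the two-tier lower bounds hold already for chain task graphs.

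## I. Introduction

A mobile application that offloads work to an edge cloud can usually trade one resource for another. One partition of its task graph may need a fast virtual machine and little bandwidth, while another needs the opposite. Which is better for the system depends on where the congestion lies. The user does not know this, and the network operator does not know the task graph.

Chen, Li, Lu, Zhou and Fu [1] resolve this tension in two steps. Each user first selects a profile that meets its deadline and minimizes its *resource occupancy*, the sum of its shares of the base-station and of the cloud. The operator then performs admission control and pricing on the selected profiles. This keeps messages short and the application private.

The guarantees in [1] compare the admitted set with the best set *for the profiles already selected*. They therefore leave open the cost of the selection itself. In this paper we measure that cost against an operator who knows every user's alternatives, and we find the rules that minimize it.

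The main results are as follows, where $K$ is the number of base-stations that share a cloud.

- *We determine the loss of deterministic selection.* The minimum-occupancy rule loses a factor $\Theta(K)$. The best rule that submits $b$ profiles loses $\Theta(K^{1/(2b)})$.

- *We determine the loss of randomized selection, including its leading constant.* Consider a hierarchy with a fixed number $d$ of tiers and fan-out $K$, where $d=2$ is the model of [1]. For fixed $b$ and $K\to\infty$, the optimal loss is
$$\frac{1+o(1)}{db}\left(\frac{\ln K}{(d-1)\ln\ln K}\right)^{d-1}.$$
We also obtain the trade-off for growing $b$. In particular, constant loss is possible exactly when $b=\Omega(\log^{d-1}K)$. Up to a constant factor, the same lower bound holds for arbitrary messages of $b$ bits.

- *We make the optimal profile rules truthful.* Honest reporting of both the valuation and the resource needs is a dominant strategy. The operator runs in polynomial time, and a user only has to test whether given profiles meet its deadline.

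- *We show that one broadcast makes the loss constant.* For $d=2$ and honest users, each user submits one profile, the operator announces one number, and each user submits a second profile. The loss is then independent of $K$.

The rest of the paper proceeds as follows. Section II gives the model. Section III proves the lower bounds, and Section IV gives matching algorithms. Sections V and VI treat pricing and the two-round scheme. Section VII presents a numerical example, Section VIII discusses related work, and Section IX concludes.

## II. System Model

### A. Resources and Users

The resources form a rooted tree with $d\ge2$ tiers. The leaves are the base-stations, in tier 1, and the root is in tier $d$. Every resource has at most $K\ge2$ children, and every capacity is normalized to 1. Throughout, $d$ is fixed, and implicit constants may depend on $d$ only.

Each of $N$ users is attached to a publicly known base-station. User $n$ draws on the resources $r_1(n),\dots,r_d(n)$ on the path to the root. A *profile* $x\in[0,1]^d$ specifies a share of each. The private *type* of user $n$ consists of a valuation $v_n\ge0$ and a closed, possibly empty, set $\mathcal F_n$ of *feasible* profiles. Increasing a share preserves feasibility. Inequalities between vectors are coordinatewise.

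In [1], $d=2$, a base-station has $M$ subchannels, and the cloud has computation capacity $B$. Here $x\in\mathcal F_n$ means that some partition of the task graph meets the deadline with $q\le x_1M$ subchannels and an available virtual machine of speed $F\le x_2B$. The occupancy is $x_1+x_2$. Different clouds form independent instances.

The *load* of a family of vectors $(x_n)$ is the largest total that it places on any resource. An *allocation* gives some users profiles of load at most 1. Its *welfare* is the total valuation of the users that receive feasible profiles. We denote the maximum welfare by $W^*$, and write $v(\mathcal C)=\sum_{n\in\mathcal C}v_n$.

### B. Problem Formulation

**Definition 1** (Profile Scheme). In a *$b$-profile scheme*, every user submits its valuation and at most $b$ feasible profiles. The operator serves some users, each with one of its submitted profiles.

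**Definition 2** (Bit Scheme). In a *$\beta$-bit scheme*, the operator knows all valuations and receives a string of $\beta$ bits from every user. It may then choose any allocation.

In both cases, a message may depend on the sender's identity and type, the tree, all attachments, and shared random bits. It may not depend on other users' types. The *loss* of a scheme is the supremum of $W^*/\mathbb E[\text{welfare}]$ over instances with $W^*>0$. The lower bounds below allow unlimited computation and honest users.

Our bounds are expressed through the unique number $\rho=\rho(b)>1$ satisfying
$$\left(\frac{\ln K}{\ln\rho}\right)^{d-1}=d\,b\,\rho. \tag{1}$$
Terms $o(1)$ refer to $\rho\to\infty$ and are uniform in $K$ and $b$. For fixed $b$ we have $\ln\rho\sim(d-1)\ln\ln K$, so $\rho$ is asymptotic to the expression in Section I.

Both the lower and the upper bounds use the lattice
$$\mathcal A=\Big\{u\in\mathbb Z^d:\sum_i u_i=0\Big\}.$$
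The differences $\delta_i=u_i-u_{i+1}$ determine $u\in\mathcal A$ through $du_d+\sum_{i<d}i\delta_i=0$. For fixed $\delta_2,\dots,\delta_{d-1}$, exactly one residue of $\delta_1$ modulo $d$ makes $u_d$ an integer. Hence, if $I$ consists of $\ell=(1+o(1))\ln K/\ln\rho$ consecutive integers, then $\ell\to\infty$ by (1), and
$$\big|\{u\in\mathcal A:\delta_i\in I\text{ for all }i<d\}\big|=(1+o(1))\frac{\ell^{d-1}}d=(1+o(1))\,b\rho. \tag{2}$$

### C. Chain Task Graphs

As in [1], the output component runs on the device, and an edge incurs transmission time when its endpoints are in different locations. We normalize the device speed and the rate of one subchannel to 1.

**Lemma 1.** *Let $F_1>\dots>F_m>2$ and $q_1,\dots,q_m>0$. There are a chain task graph and a deadline for which $q$ subchannels and a virtual machine of speed $F\ge1$ suffice if and only if*
$$q_j/q+F_j/F\le2\quad\text{for some }j.$$

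*Proof.* The numbers $P_j=F_j/(F_j-2)$ increase with $j$. Take a chain of $m$ components whose first $j$ components need $P_j$ cycles in total, followed by an output component of one cycle. Component $j$ sends $D_j=(P_j-1)q_j/2$ units of data to its successor. The deadline is $P_m$, which purely local execution misses.

If $j$ is the last component in the cloud, the delay is at least
$$P_j/F+D_j/q+(P_m+1-P_j),$$
with equality when all earlier components are also in the cloud. This is at most $P_m$ exactly when $P_j/F+D_j/q\le P_j-1$. Dividing by $P_j-1$ and using $P_j/(P_j-1)=F_j/2$ gives the claim. ∎

Thus each pair $(q_j,F_j)$ suffices, and every sufficient pair is at least half of one of them.

## III. Limits of Local Profile Selection

### A. Hard Instances

We use the complete $K$-ary tree. Fix an integer $g\ge2$ and a nonempty set $U\subseteq\mathcal A$ whose members satisfy
$$0\le u_i-u_{i+1}\le\log_gK\qquad(i<d). \tag{3}$$
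Note that $u_1\ge0$ is the largest coordinate of $u$. Let $H=\max_{u\in U}u_1$, and define profiles $h^u$ by $h^u_i=g^{u_i-H}$. For every $S\subseteq U$ we use a feasible set $\mathcal F(S)$ with two properties:

- $h^u\in\mathcal F(S)$ for all $u\in S$;
- every $x\in\mathcal F(S)$ satisfies $x\ge h^u/2$ for some $u\in S$.

In general we take all profiles that dominate some $h^u$ with $u\in S$. For $d=2$ we use the chains of Lemma 1. Specifically, set $M=g^H$ and $B=4g^{2H}$, and associate with $u=(j,-j)$ the pair of $g^j$ subchannels and speed $4g^{H-j}$. The set $\mathcal F(\emptyset)=\emptyset$ represents an unattainable deadline.

A *$u$-configuration* is a set of users chosen from the root downward. At every chosen resource of tier $i+1$ we choose $g^{u_i-u_{i+1}}$ children, and at every chosen base-station we choose $g^{H-u_1}$ users. Every chosen resource of tier $i$ then has exactly $1/h^u_i$ chosen users. Hence all $N_u=1/h^u_d$ chosen users can receive $h^u$ simultaneously.

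We call a profile $x$ *$u$-lean* if $x_i<\frac g2h^u_i$ for every $i$.

**Lemma 2.**

*(a) If $x\in\mathcal F(S)$ is $u$-lean, then $u\in S$ and $x\ge h^u/2$. Moreover, $x$ is lean for no other member of $U$.*

*(b) In any allocation, at most $2dN_u/g$ users at the base-stations of a $u$-configuration receive profiles that are not $u$-lean.*

*Proof.* (a) Choose $w\in S$ with $x\ge h^w/2$. If $x$ is $u$-lean, then $w_i<u_i+1$ for every $i$, so $w\le u$. Both vectors sum to zero, and therefore $w=u$. The same argument applies to any other vector for which $x$ is lean.

(b) There are $N_uh^u_i$ chosen resources in tier $i$. Each can accommodate at most $2/(gh^u_i)$ users with $x_i\ge\frac g2h^u_i$. Sum over the $d$ tiers. ∎

### B. Lower Bounds for Profile Schemes

We begin with deterministic rules in the model of [1].

**Theorem 1.** *Let $d=2$. Even for chain task graphs and unit valuations:*

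*(a) the minimum-occupancy rule has loss at least $K$ for $K\ge3$, under any admission control;*

*(b) every deterministic $b$-profile scheme has loss $\Omega(K^{1/(2b)})$.*

*Proof.* (a) Let $M=4$ and $B=4K$, with virtual machine speeds $3K$ and $4$. Place one user at each base-station, with the chain of Lemma 1 for the pairs $(1,3K)$ and $(4,4)$. The slow machine requires all four subchannels, giving occupancy $1+1/K$. The pair $(1,3K)$ has occupancy 1. Thus every user requests three quarters of the cloud, and only one is served. All $K$ users could be served with $(4,4)$.

(b) Let $g=\lfloor(K/2)^{1/(2b)}\rfloor$. We may assume $g\ge2$, since the loss is always at least 1. Take $U=\{(j,-j):0\le j\le b\}$, and place $(b+1)g^b$ users at each base-station.

Consider what a user would submit if its type were $(1,\mathcal F(U))$. By Lemma 2(a), it *misses* some $j$, meaning that it submits no $(j,-j)$-lean profile. At each base-station $k$, some index $j(k)$ is missed by at least $g^b$ users. Since $\sum_{j=0}^bg^{2j}\le2g^{2b}\le K$, some $j$ equals $j(k)$ for at least $g^{2j}$ base-stations.

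For $u=(j,-j)$, there is therefore a $u$-configuration in which every user misses $j$. Give these users the set $\mathcal F(U)$ and all others the empty set. Then $W^*=N_u$, while the scheme serves at most $4N_u/g$ users by Lemma 2(b). ∎

We next allow randomization and any number of tiers.

**Theorem 2.** *Every randomized $b$-profile scheme has loss at least $(1-o(1))\rho(b)$.*

*Proof.* Let $g=\lceil\rho\ln\rho\rceil$, and let $U$ contain all $u\in\mathcal A$ satisfying (3). By (2), $|U|=(1+o(1))b\rho$. Place $g^H$ users of valuation 1 at each base-station. Choose $u\in U$ uniformly, and then choose a $u$-configuration uniformly. Its users have feasible set $\mathcal F(U)$, and the others have the empty set. Thus $W^*=N_u$.

Fix the random bits of the scheme. Let $U_n$ be the set of $u$ for which user $n$ submits a $u$-lean profile when its feasible set is $\mathcal F(U)$. By Lemma 2(a), $|U_n|\le b$. Given $u$, each user is chosen with probability $N_u/N$. Lemma 2(b) now gives
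$$\mathbb E\left[\frac{\text{welfare}}{W^*}\right]\le\frac1{N|U|}\sum_n|U_n|+\frac{2d}g\le\frac b{|U|}+\frac{2d}g=\frac{1+o(1)}\rho.$$
After averaging over the random bits, some fixed instance satisfies the same bound. ∎

### C. Lower Bound for Arbitrary Messages

In the preceding instances the operator could infer $u$ from the set of active users. To handle arbitrary messages, we hide the users that can use $h^u$ among many that cannot.

**Theorem 3.** *Every randomized $\beta$-bit scheme has loss $\Omega(\rho(\beta))$.*

*Proof.* We may assume that $\rho=\rho(\beta)$ is large. Take $g$ and $U$ as in Theorem 2, with $b=\beta$. Replace every user by a group of $g$ users of valuation 1. Choose a uniform $u$ and a uniform $u$-configuration of groups.

Each member of a chosen group is independently *good* with probability $1/g$. It has feasible set $\mathcal F(S)$ for an independently drawn $S\subseteq U$. This set is uniform subject to $u\in S$ if the user is good, and subject to $u\notin S$ otherwise. All other users have the empty set. A chosen group contains a good user with probability at least $1/2$, so
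$$\mathbb E[W^*/N_u]\ge1/2. \tag{4}$$

Fix the random bits of the scheme. For a user $n$ and a vector $u$, let $P_1$ and $P_0$ be the distributions of its message when $S$ is uniform subject to $u\in S$ and $u\notin S$, respectively. Call a message $m$ *revealing* if $P_1(m)>2P_0(m)$. Let $\alpha_{n,u}$ be the probability of a revealing message under $P_1$.

To bound these probabilities, suppose temporarily that $S$ is uniform over all subsets of $U$. A message that is revealing for $u$ then occurs with probability at least $\alpha_{n,u}/2$. It raises the probability of $u\in S$ above $2/3$, and so reduces the entropy of this bit by more than $0.08$. The membership bits are independent, so their mutual informations with the message sum to at most $\beta$. Hence
$$\sum_{u\in U}\alpha_{n,u}\le25\beta. \tag{5}$$

Return to the hard distribution and fix $u$. The users that contribute welfare fall into three classes.

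1. Those whose profiles are not $u$-lean number at most $2dN_u/g$.
2. Good users with revealing messages number $(N_u/N)\sum_n\alpha_{n,u}$ in expectation.
3. By Lemma 2(a), the rest are good, send non-revealing messages, and receive at least $h^u/2$.

For the third class, condition on the configuration and all messages. This fixes the allocation, and the root capacity allows at most $2N_u$ users to receive at least $h^u/2$. By independence and Bayes' rule, a user with a non-revealing message is good with conditional probability at most $2/(g+1)$. The class therefore has expected size at most $4N_u/g$.

Averaging over $u$ and using (5), we obtain
$$\mathbb E[\text{welfare}/N_u]\le\frac{25\beta}{|U|}+\frac{2d+4}g=O(1/\rho).$$
Comparison with (4) completes the proof. ∎

The two-tier instances of Theorems 1(b), 2 and 3 use at most $\sqrt K$ subchannels and $O(\log K)$ virtual machine types. The number of types matters: with at most $b$ types, a user can submit all its minimal profiles.

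## IV. Optimal One-Round Profile Selection

### A. Ladder Algorithm

In our algorithm the operator prescribes the proportions of a profile, and the user chooses only its scale.

Let $\eta$ be the largest power of two that is at most $1/N$. For a positive vector $z$, let $[z]$ denote the result of clipping each coordinate to $[\eta,1]$. For a vector $w$ of powers of two, the *ladder* $w$ is the chain of profiles $[2^tw]$, $t\in\mathbb Z$, called its *rungs*. It has $O(\log 2N)$ distinct rungs, and the highest is $(1,\dots,1)$.

> **Algorithm 1: Ladder Selection and Admission**
>
> 1. Assign at most $b$ ladders to each user, independently of all reports.
> 2. Each user submits its valuation and the lowest feasible rung of each assigned ladder, if there is one.
> 3. Choose an allocation of maximum welfare among the submitted profiles.

### B. Structure of an Optimal Allocation

Fix an optimal allocation $(x^*_n)_{n\in\mathcal C^*}$ in which all served users have feasible profiles and positive valuations. Let $W_r$ be the total valuation of the users in $\mathcal C^*$ that draw on resource $r$. For $0<\varepsilon<1$ and $n\in\mathcal C^*$, define
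$$y_{n,i}=\frac{v_n}{\varepsilon W_{r_i(n)}}.$$
The vectors $y_n$ have load at most $1/\varepsilon$.

**Lemma 3.** *There is a set $\mathcal C\subseteq\mathcal C^*$ with $v(\mathcal C)\ge(1-(2d-1)\varepsilon)W^*$ such that every $n\in\mathcal C$ satisfies*
$$x^*_n\le y_n\qquad\text{and}\qquad1\le y_{n,i}/y_{n,i+1}\le K/\varepsilon\quad(i<d).$$

*Proof.* At a resource $r$ of tier $i$, discard the users with $x^*_{n,i}>y_{n,i}$. Each has $v_n<\varepsilon W_rx^*_{n,i}$, so their valuations sum to at most $\varepsilon W_r$. This costs at most $\varepsilon W^*$ in each of $d$ tiers.

For every resource $r$ above tier 1, also discard all users below each child $r'$ with $W_{r'}<\varepsilon W_r/K$. This costs at most $\varepsilon W^*$ in each of $d-1$ tiers. Since $y_{n,i}/y_{n,i+1}=W_{r_{i+1}(n)}/W_{r_i(n)}$, the remaining users satisfy both conditions. ∎

We say that ladder $w$ *$g$-fits* a user $n\in\mathcal C$ if $y_n\le zw\le gy_n$ for some $z>0$. Rounding $z$ up to a power of two then gives a rung that dominates $x^*_n$ and is at most $2gy_n+\eta\mathbf 1$. Consequently, if every user of $\mathcal C$ takes the lowest feasible rung of a ladder that $g$-fits it, the load is at most
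$$2g/\varepsilon+1. \tag{6}$$

The next lemma removes such an overload. Its proof is the alteration argument of Bansal et al. [2].

**Lemma 4.** *Let the users of a set $\mathcal C$ have feasible profiles of load at most $\Lambda$, where $\Lambda\ge1$. Mark each user independently with probability $p$. The best allocation of these profiles to marked users has expected welfare at least*
$$p(1-2dp\Lambda)\,v(\mathcal C),$$
*and also at least $\frac12\min\{p,1/(4d\Lambda)\}\,v(\mathcal C)$.*

*Proof.* Delete a marked user if, at one of its resources, either

- its share is at most $1/2$ and the other marked shares sum to more than $1/2$, or
- its share exceeds $1/2$ and another marked share exceeds $1/2$.

If a surviving share at a resource exceeds $1/2$, it is the only survivor there. Otherwise any survivor uses at most $1/2$, and all others together use at most $1/2$. Thus the survivors fit.

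Both deletion events imply that the other marked shares sum to more than $1/2$. By independence and Markov's inequality, this has probability at most $2p\Lambda$ per resource, given that the user is marked. This proves the first bound. For the second, independently remove marks until the marking probability is $\min\{p,1/(4d\Lambda)\}$. ∎

### C. Performance Analysis

We first match Theorem 1.

**Theorem 4.** *Let $d=2$.*

*(a) The minimum-occupancy rule with optimal admission has loss $O(K)$.*

*(b) With a suitable deterministic assignment of $b$ ladders, Algorithm 1 has loss $O(K^{1/(2b)})$.*

*Proof.* (a) The occupancies of the optimal allocation sum to at most $K+1$. The minimum-occupancy profiles of the same users therefore have load at most $K+1$. Apply Lemma 4 with $p=1$.

(b) Let $\varepsilon=1/4$, and let $g$ be the least power of two with $g^{2b}\ge4K$. Assign every user the ladders $(g^{2j-1},1)$ for $1\le j\le b$. For each user in the set $\mathcal C$ of Lemma 3, the ratio $y_{n,1}/y_{n,2}\in[1,g^{2b}]$ is within a factor $g$ of some $g^{2j-1}$. That ladder $g$-fits the user. By (6) and Lemma 4 with $p=1$, the welfare is $\Omega(W^*/g)$. ∎

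We now give the main result. We write $g^u=(g^{u_1},\dots,g^{u_d})$.

**Theorem 5.** *With a suitable random assignment of at most $b$ ladders, Algorithm 1 has loss $O(\rho(b))$, and loss at most $(1+o(1))\rho(b)$ as $\rho(b)\to\infty$. Hence the optimal loss of a $b$-profile scheme is always $\Theta(\rho(b))$, and is $(1+o(1))\rho(b)$ as $\rho(b)\to\infty$.*

*Proof.* For a power of two $g\ge2$, let
$$R=\{u\in\mathcal A:-1\le u_i-u_{i+1}\le\log_g(K/\varepsilon)+1\text{ for all }i<d\}.$$
Independently for each user, choose a uniform subset of $\min\{b,|R|\}$ members of $R$, and assign the corresponding ladders $g^u$.

We claim that some ladder $g^u$ with $u\in R$ $g$-fits any given $n\in\mathcal C$. Put $t_i=\log_gy_{n,i}$, let $u$ be a point of $\mathcal A$ nearest to $t$ in Euclidean distance, and put $e_i=u_i-t_i$. Decreasing $u_i$ by 1 and increasing $u_j$ by 1 changes the squared distance by $2-2(e_i-e_j)$. Minimality therefore gives $|e_i-e_j|\le1$ for all $i,j$. Together with Lemma 3, this shows that $u\in R$. For $z=g^{-\min_je_j}$ we have
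$$zg^{u_i}/y_{n,i}=g^{e_i-\min_je_j}\in[1,g],$$
which proves the claim.

Fix one such ladder for each $n\in\mathcal C$, and mark $n$ if it is assigned that ladder. The marks are independent and have probability $p=\min\{1,b/|R|\}$. By (6), Lemma 4 applies with $\Lambda=2g/\varepsilon+1$.

When $\rho$ exceeds a sufficiently large constant, take $\varepsilon=1/\ln\rho$ and let $g$ be the largest power of two not exceeding $\rho/\ln^2\rho$. Then $\ln g\sim\ln\rho$ and $\ln(1/\varepsilon)=o(\ln K)$. By (2), $|R|=(1+o(1))b\rho$. Thus $p=(1+o(1))/\rho$ and $p\Lambda=O(1/\ln\rho)$. The expected welfare is at least
$$p(1-2dp\Lambda)(1-2d\varepsilon)W^*=(1-o(1))W^*/\rho.$$

When $\rho$ is bounded, take $\varepsilon=1/(4d)$ and $g=2$. Then $|R|=O(\ln^{d-1}K)=O(b)$ by (1), so $p=\Omega(1)$ and $\Lambda=O(1)$. The second bound of Lemma 4 gives constant loss.

Optimality follows from Theorem 2 and the fact that every loss is at least 1. ∎

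The constants match because one lattice serves both purposes. Any other point of $\mathcal A$ exceeds a given one by a full unit in some coordinate, which gives Lemma 2. At the same time, every real vector differs from some point of $\mathcal A$ by a vector whose coordinates span at most one unit.

Theorem 3 is also tight, once a message is long enough to name a rung.

**Theorem 6.** *There is a constant $c_d$ such that, for $N$ users and $\beta\ge c_d\log_2\log_2(4KN)$, some $\beta$-bit scheme has loss $O(\rho(\beta))$.*

*Proof.* Let $\varepsilon=1/(4d)$, let $g$ be the least power of two that is at least $2\rho(\beta)$, and put $\ell=\lceil(d-1)\log_g(K/\varepsilon)\rceil$. By (1), the grid $Q=\{0,\dots,\ell\}^{d-1}\times\{0\}$ has $O(\beta\rho)$ points. List them so that consecutive points differ by 1 in one coordinate. Cut the list into $O(\rho)$ blocks of at most $\lfloor\beta/4\rfloor$ points, and assign each user an independent uniform block.

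A user whose feasible set is empty or contains $\eta\mathbf 1$ says so. For any other user, let $\tau(u)$ be the least integer $t$ for which $[g^tg^u]$ is feasible. Then $\log_g\eta-\ell<\tau(u)\le0$, and $\tau$ changes by at most 1 between consecutive points. The user sends the first value of $\tau$ on its block and two bits for each increment. This fits in $\beta$ bits. The operator chooses the best allocation among the profiles so described.

For $n\in\mathcal C$, rounding each coordinate of $y_n$ up to a power of $g$ gives a vector $g^tg^u$ with $u\in Q$. With probability $\Omega(1/\rho)$ the user's block contains $u$, and the operator learns a feasible profile of at most $gy_n+\eta\mathbf 1$. These profiles have load $O(\rho)$. The second bound of Lemma 4 completes the proof. ∎

## V. Truthful Pricing

A user might misreport its resource needs as well as its valuation. Because the ladders are fixed before the reports, the maximal-in-range principle [3] prevents both.

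Let $\widehat W$ be the reported welfare of the allocation chosen by Algorithm 1, and let $\widehat W_{-n}$ be the maximum reported welfare without user $n$. A served user that reports valuation $\hat v_n$ pays
$$p_n=\widehat W_{-n}-(\widehat W-\hat v_n). \tag{7}$$
Other users pay nothing.

**Theorem 7.** *For every outcome of the ladder assignment, honest reporting of the valuation and the rungs is a dominant strategy under (7), and gives nonnegative utility. The operator's running time is polynomial in $N$ and $b$.*

*Proof.* Consider all allocations that give each user either nothing or a rung of one of its ladders, with each rung labeled by its ladder. This range does not depend on the reports. A report defines a valuation on the range: the user obtains $\hat v_n$ from any rung at or above the one reported on that ladder. An honest report defines the true valuation. Algorithm 1 maximizes reported welfare over the whole range, since lowering a rung to the reported one preserves the capacity constraints.

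The utility of user $n$ is its true value for the outcome, plus the others' reported values, minus $\widehat W_{-n}$. The last term does not depend on its report. An honest report makes the operator maximize the sum of the first two terms, and that maximum is at least $\widehat W_{-n}$.

For the running time, all submitted shares are multiples of $\eta>1/(2N)$. For each resource of tier $i$ that has users below it, tabulate their best welfare for every vector of total shares in tiers $i,\dots,d$. A table has at most $(2N+1)^d$ entries. Add users, or merge children's tables, one at a time while enforcing capacities. Maximize over coordinate $i$ before passing to the parent. Repeating this without each user gives the payments. ∎

A user needs $O(b\log2N)$ feasibility tests. These are elementary for chains. For general task graphs they are scheduling problems in their own right [4], and we assume that the user can perform them.

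## VI. Two-Round Profile Selection

In this section $d=2$ and users report honestly. By Theorem 5, two profiles submitted together incur an optimal loss of $(\frac14+o(1))\ln K/\ln\ln K$. We show that a broadcast between the two submissions makes the loss constant.

### A. Probing Algorithm

The first round estimates $W^*$ by random scaling, in the manner of precision sampling [5]. Let $Z=\{\eta,2\eta,4\eta,\dots,1\}$. For an integer $j\ge0$, let $z_n(j)$ be the least $z\in Z$ for which $(z,2^{-j}z)\in\mathcal F_n$, or $\infty$ if there is none. Let $V_k(j)$ be the maximum total valuation of a set of users at base-station $k$ with $\sum_nz_n(j)\le1$. Such a set needs at most $2^{-j}$ of the cloud.

> **Algorithm 2: Probe, Broadcast and Admit**
>
> 1. Each base-station $k$ independently draws $J_k=j\ge0$ with probability $2^{-j-1}$. If $J_k\le\log_2K$, its users report their valuations and the numbers $z_n(J_k)$.
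> 2. Broadcast $\theta=\max_k2^{J_k}V_k(J_k)$, taken over the reporting base-stations. Stop if there are none or if $\theta=0$.
> 3. Each user lets $c_n$ be the least member of $Z$ that is at least $\min\{1,128v_n/\theta\}$. It submits its valuation and the least feasible profile $(z,c_n)$ with $z\in Z$, if there is one.
> 4. Choose an allocation of maximum welfare among these profiles.

The dynamic program of Theorem 7 carries out Steps 2 and 4 in polynomial time.

### B. Performance Analysis

**Theorem 8.** *For $d=2$ and honest users, the loss of Algorithm 2 is bounded by an absolute constant.*

*Proof.* We show that $\theta$ is within a constant factor of $W^*$ with constant probability, and that this suffices. We do not optimize the constants.

*The estimate is rarely too large.* Let $s_k=2^{-j}$ for the least $j$ with $2^jV_k(j)\ge32W^*$, and let $s_k=0$ if no such $j$ exists. Base-station $k$ produces a value of at least $32W^*$ with probability at most $s_k$.

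Suppose that $\sum_ks_k>1/32$. The nonzero $s_k$ are powers of two not exceeding 1, so some subfamily has a sum in $(1/32,1]$. Its base-stations can serve their sets simultaneously, and each contributes at least $32W^*s_k$. The total exceeds $W^*$, a contradiction. Hence
$$\Pr[\theta\ge32W^*]\le1/32. \tag{8}$$

*The estimate is often large enough.* Apply Lemma 3 with $\varepsilon=1/4$, so that $v(\mathcal C)\ge W^*/4$. Call base-station $k$ *useful* if $W_k>0$ and its users in $\mathcal C$ have total valuation at least $W_k/8$. The other base-stations account for at most $W^*/8$ of $v(\mathcal C)$. Thus the useful ones satisfy $\sum_kW_k\ge W^*/8$.

For a useful $k$, let $j_k$ be the largest integer with $2^{-j_k}\ge\min\{1,4W_k/W^*\}$. Lemma 3 gives $W_k\ge W^*/(4K)$. Therefore $0\le j_k\le\log_2K$, and
$$W_k/W^*\le2^{-j_k}\le8W_k/W^*. \tag{9}$$

For $n\in\mathcal C$ at this base-station, put $\zeta_n=\min\{1,4v_n/W_k\}$, so that $\zeta_n\ge x^*_{n,1}$. If $\zeta_n<1$, then (9) gives $2^{-j_k}\zeta_n\ge4v_n/W^*\ge x^*_{n,2}$. If $\zeta_n=1$, then $2^{-j_k}\ge\min\{1,4v_n/W^*\}\ge x^*_{n,2}$. In both cases $(\zeta_n,2^{-j_k}\zeta_n)$ is feasible, and so $z_n(j_k)\le2\zeta_n+\eta$.

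These numbers $z_n(j_k)$ sum to at most 9. Since they are powers of two not exceeding 1, they can be divided, in decreasing order, into nine groups of sum at most 1. Hence $V_k(j_k)\ge W_k/72$, and (9) gives $2^{j_k}V_k(j_k)\ge W^*/576$.

The events $J_k=j_k$ are independent. By (9), their probabilities sum to at least $1/16$ over the useful base-stations. Combining this with (8), we get
$$\Pr[W^*/576\le\theta\le32W^*]\ge1-e^{-1/16}-1/32>1/40.$$

*An accurate estimate suffices.* On this event, every $n\in\mathcal C$ has $c_n\ge\min\{1,4v_n/W^*\}\ge x^*_{n,2}$. It therefore submits a profile whose radio share is at most $2x^*_{n,1}+\eta$ and whose cloud share is at most $256v_n/\theta+\eta$. These profiles have load $O(1)$. Lemma 4 with $p=1$ gives welfare $\Omega(W^*)$. ∎

## VII. Numerical Example

The selection loss is already visible with the simulation parameters of [1]. Take 15 subchannels per base-station, a 50 GHz cloud, virtual machines of 5, 10 and 20 GHz, a 1 GHz device, and a deadline of 300 ms.

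Consider a chain with components of 200, 100 and 180 megacycles, whose two edges take 10 ms and 900 ms on one subchannel. With $F$ in GHz, offloading the first component takes $200/F+10/q+280$ ms. Offloading the first two takes $300/F+900/q+180$ ms. The table lists the three minimal feasible profiles, and how many of ten such users can be served when all select the same one.

| Subchannels | Speed (GHz) | Occupancy | Served, all at one base-station | Served, at ten different base-stations |
|---|---|---|---|---|
| 1 | 20 | 0.467 | 2 | 2 |
| 10 | 10 | 0.867 | 1 | 5 |
| 15 | 5 | 1.100 | 1 | 10 |

Minimum occupancy is the right choice when the users share a base-station. When they are spread out, the profile with the largest occupancy serves five times as many.

## VIII. Related Work

Chen et al. [1] introduced the separation of local profile selection from admission control studied here. To our knowledge, the welfare cost of this separation has not been determined before.

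The closest work concerns allocation with limited interaction. Dobzinski et al. [6] proved gaps between deterministic, randomized and interactive protocols for matching, and between simultaneous and interactive combinatorial auctions. Alon et al. [7] proved lower bounds for several rounds. Theorem 3 follows their approach of hiding the relevant part of a user's input. Awerbuch et al. [8] studied throughput when clients choose servers without global information. In these problems a user chooses *which* resources to request. In ours the resources are known and only their proportions are in question, which leads to different rates.

Zuzic et al. [9] studied routing with $b$ paths per pair selected before the demand is known. For integral routing of 0–1 demands on $n$ vertices and small $b$, they obtained a congestion ratio of $n^{\Theta(1/b)}$. Theorems 1(b) and 4(b) are an analogue for admission, with the exact exponent. Theorem 5 shows that, for expected welfare, one random profile is asymptotically better than any fixed number of deterministic ones.

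Several of our tools are standard. Geometric grids for trade-off curves appear in Papadimitriou and Yannakakis [10], and choosing a scale at random appears in Awerbuch et al. [11]. Given Lemma 3, these ideas yield a loss of $O(\log^{d-1}K)$ with one profile. The sharp bound uses independent choices on a much coarser grid, the alteration method of [2], and the classical geometry of the lattice $\mathcal A=A_{d-1}$ [12]. Truthfulness through exact optimization over a rounded range follows [3] and [13].

## IX. Conclusion

We determined the cost of letting users select resource profiles before admission. With $K$ base-stations and one profile per user, it is $\Theta(K)$ under minimum occupancy, $\Theta(\sqrt K)$ under the best deterministic rule, and $(\frac12+o(1))\ln K/\ln\ln K$ under the best randomized rule. The randomized bound extends to any number of profiles and any fixed number of tiers, and is attained truthfully. For two tiers and honest users, a second round reduces the loss to a constant.

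Two questions remain for future work: whether constant loss can be achieved truthfully in two rounds of one profile each, and how many such rounds a deeper hierarchy requires.
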